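# Matching Any Supervised Image Reconstruction Method without Clean Images: A Sharp Dimension-Free Cost for Quantized Images and Variable Measurement Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods learn to reconstruct images from noisy or undersampled measurements, at the price of a larger training set. Existing bounds on this price concern particular models or function classes. We determine it in the worst case over all supervised methods and all image distributions.

We consider quantized images, squared error, and two known measurement models: Gaussian noise and independent random undersampling. The quality of the test measurement (its inverse noise variance or sampling rate) is observed, has a bounded density, and is at most that of the training measurements. We show that any method trained on $N$ clean images can be matched, on every image distribution, by a method trained on $KN$ single measurements, up to a per-pixel error of $C/(K-1)$. The constant $C$ is explicit and does not depend on the method, on $N$, or on the number of pixels $n$. For piecewise continuous densities, it is optimal as $n$ and then $K$ tend to infinity. In contrast, for denoising at one fixed noise level, a small constant gap requires $K=\Theta(\sqrt n)$ in the worst case. The results are statistical: our estimators are not computationally efficient.

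## 1 Introduction

Clean training images are unavailable in many imaging problems. Self-supervised methods work around this with a second noisy frame [Leh+18], artificial noise [Pan+21], or held-out frequencies [Yam+20; MC23]. Anyone who plans to collect such data needs to know how many measurements replace one clean image.

Klug, Atik, and Heckel [KAH23] called this the cost of self-supervised training. They proved a $1/N$ risk bound for a linear denoiser on a subspace model, and they measured the cost for deep networks. In their denoising experiments, matching 3,000 clean images took 10,000 or 30,000 noisy pairs, depending on the target noise.

These results leave open whether a moderate cost is a property of the models tested or of the measurements themselves. A different supervised method might use clean images far more effectively. A clean image with $n$ pixels can hold on the order of $n$ bits that its measurement does not reveal, so one might expect the cost to grow with $n$.

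We compare self-supervised learning with *arbitrary* supervised methods on *arbitrary* distributions of quantized images. We use squared error and a known measurement model, and test measurements are no better than training measurements. Our contributions are the following.

- **A dimension-free cost.** Suppose the test quality has a bounded density. For every method that uses $N$ clean images, we construct one that uses $KN$ measurements and whose risk is larger by at most $\Gamma H/(K-1)$, on every distribution. Here $H$ is the largest possible entropy of one pixel given its training measurement, and $\Gamma$ is a weighted maximum of the density. This holds for Gaussian denoising and for compressive sensing, with one measurement per image.

- **The exact constant.** For both problems and every piecewise continuous bounded density, the worst-case gap is $(1+o(1))\Gamma H/K$ as $n$ and then $K$ grow.

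- **The cost at a fixed noise level.** If the test noise level does not vary, a small constant gap takes $K=\Theta(\sqrt n)$ in the worst case, even with noise2noise pairs. The cost is again dimension-free if the supervised method returns denoisers with a bounded Lipschitz constant.

Under these assumptions, no choice of architecture, optimizer, or augmentation can make a clean image worth more than a fixed number of measurements at a given tolerance.

**Related work.** Tachella and Davies [TD26] survey self-supervised reconstruction, including its sample complexity. Daras, Cherapanamjeri, and Daskalakis [DCD25] show that noisy samples can be exponentially less useful than clean ones for estimating a Gaussian mixture. They aim to recover the distribution, whereas we aim to reconstruct images. Kumar, Nagaraj, and Sarkar [KNS25] obtain nearly dimension-free bounds for score matching by treating all noise levels jointly. They use clean data and a well-specified finite class with smoothness and moment conditions. We are not aware of an earlier dimension-free comparison with arbitrary supervised reconstruction methods.

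Our upper bound combines three known ideas. Running a learner on every possible labeling of a sample is the reduction of Hopkins et al. [Hop+22]. Exponential weights and progressive mixtures are standard aggregation tools [Vov90; Cat04; Aud09]. These two ideas alone give a cost proportional to $n$. We remove this factor with the relation between causal estimation and information [Dun70; Wei10], which No and Weissman [NW14] used to characterize minimax filtering regret.

Our lower bounds combine wiretap coding and privacy amplification [Wyn75; Ben+95], polynomial secret sharing [Sha79], and the threshold behavior of random codes [AKB04; MGS10].

## 2 Background on self-supervised learning from gradually revealed measurements

An image $x\in\mathcal X^n$ is drawn from an unknown distribution $\pi$. The alphabet $\mathcal X$ is a finite subset of a Euclidean space, scaled to have diameter 1. The coordinates of $x$ may be arbitrarily dependent. Logarithms are natural unless a base is shown.

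We write $y_s$ for a measurement of quality $s$, defined below for each problem. Training measurements have quality $t$ and come from independent images. The test quality has a known distribution $\rho$ on $(0,t]$, and its value is given to the estimator. The risk of an estimator $f$ is

$$
R_\pi(f)=\frac1n\int \mathbb E\|f(s,y_s)-x\|^2\,\rho(ds). \tag{1}
$$

Estimators are measurable and may be randomized. We take their values in $\operatorname{conv}(\mathcal X)^n$, since projecting onto this set cannot increase the error.

Except in the fixed-level setting of Section 4, $\rho$ has a bounded density, also denoted by $\rho$. Two constants govern our results:

$$
H=\max_{P}\ \mathsf H(X\mid Y),\qquad \Gamma=\operatorname*{ess\,sup}_{0<s\le t}\ \kappa(s)\rho(s).
$$

Here $X\sim P$ is a single coordinate, $Y$ is its measurement of quality $t$, and $\mathsf H$ is Shannon entropy. Thus $0<H\le\log|\mathcal X|$. The weight is $\kappa(s)=2$ for denoising and $\kappa(s)=(1-s)/2$ for compressive sensing. We set $\lambda(s)=\kappa(s)\rho(s)/\Gamma\in[0,1]$.

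### 2.1 Denoising

For denoising, $\{0,1\}\subset\mathcal X\subset[0,1]$ and $y_s=x+\xi/\sqrt s$, with $\xi\sim\mathcal N(0,I)$. A noise2noise pair with known per-pixel variances $\sigma_z^2$ and $\sigma_e^2$ is equivalent, by sufficiency, to one measurement of quality $t=\sigma_z^{-2}+\sigma_e^{-2}$.

All qualities can be realized on one path $Y_u=ux+W_u$, where $W$ is a Brownian motion and $y_u=Y_u/u$. Given $y_s$, we can simulate $(Y_u)_{u\le s}$ without knowing $x$, by drawing a Brownian bridge from $0$ to $sy_s$. We use the loss

$$
\mathcal L_s(f)=\int_0^s\lambda(u)\Big(\tfrac12\|f(u,y_u)\|^2\,du-\langle f(u,y_u),dY_u\rangle\Big). \tag{2}
$$

This is a noise2noise loss whose target is the next increment of the path.

### 2.2 Compressive sensing

For compressive sensing, $x$ holds the quantized Fourier data of an image. By Parseval's identity, (1) is also the error in the image domain. The measurement $y_s$ reveals each coordinate independently with probability $s$, and $t<1$. In this model, $H=(1-t)\log|\mathcal X|$. A coordinate may be one frequency or an entire k-space column. In the latter case, $\log|\mathcal X|$ grows with the column length.

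Give the coordinates independent uniform labels $\tau_j\in(0,1)$, and let $y_u$ reveal those with $\tau_j<u$. Given $y_s$, we can simulate $(y_u)_{u\le s}$ by drawing the labels of the observed coordinates uniformly from $(0,s)$. We assume without loss of generality that estimators copy the observed coordinates. We use the loss

$$
\mathcal L_s(f)=2\sum_{j:\,\tau_j<s}\lambda(\tau_j)\,\|f_j(\tau_j,y_{\tau_j})-x_j\|^2. \tag{3}
$$

Each observed coordinate is thus predicted from those revealed before it.

### 2.3 Combining estimators

Let $(f_a)$ be a jointly measurable family of estimators, and let $w$ be a distribution on the indices $a$. Given $T\ge0$ training measurements and a test measurement $y_s$, define $\hat f$ as follows.

1. Draw $i$ uniformly from $\{1,\dots,T+1\}$.
2. Let $L_a$ be the sum of $\mathcal L_t(f_a)$ over the first $i-1$ training measurements, plus $\mathcal L_s(f_a)$ on the test measurement. Set $\omega(da)\propto e^{-L_a}w(da)$.
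3. For denoising, return $\int f_a(s,y_s)\,\omega(da)$. For compressive sensing, fill each missing coordinate $j$ with the $v\in\operatorname{conv}(\mathcal X)$ that minimizes

$$
\max_{z\in\mathcal X}\Big\{\|v-z\|^2+\tfrac12\log\int e^{-2\|f_{a,j}(s,y_s)-z\|^2}\omega(da)\Big\}. \tag{4}
$$

**Proposition 1.** *In both problems, for every image distribution $\pi$ and every distribution $\nu$ on the indices,*

$$
\mathbb E R_\pi(\hat f)\le\int R_\pi(f_a)\,\nu(da)+\frac{\Gamma\,\mathrm{KL}(\nu\|w)}{n(T+1)}.
$$

*For denoising, this holds for every $\pi$ on $[0,1]^n$.*

The proof is in Appendix A. For $M$ candidate estimators and uniform $w$, the excess over the best one is at most $\Gamma\log M/(n(T+1))$. Each pixel counts as a sample, although neither independent pixels nor smooth estimators are assumed. The proof gains the factor $n$ because the weights keep changing while an image is revealed, including the test image.

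## 3 Finite sample theory for arbitrary supervised methods

A *supervised method* $\mathcal A$ is any measurable, possibly randomized, map from $N$ clean images to an estimator. It may simulate as many measurements of these images as it likes. A *self-supervised method* $\mathcal B$ receives only training measurements. We write $R_\pi(\mathcal A)$ and $R_\pi(\mathcal B)$ for their risks, averaged over training data and internal randomness.

**Theorem 1.** *Consider denoising or compressive sensing, where the test quality has a bounded density on $(0,t]$. For every $n,N\ge1$, every $T\ge0$, and every supervised method $\mathcal A$ using $N$ clean images, there is a self-supervised method $\mathcal B$ using $N+T$ measurements such that*

$$
R_\pi(\mathcal B)\le R_\pi(\mathcal A)+\Gamma H\,\frac{N}{T+1}\qquad\text{for every }\pi\text{ on }\mathcal X^n. \tag{5}
$$

*For denoising, suppose instead that $\mathcal A$ receives $N$ reference measurements of finite quality $t_0>t$. Then (5) holds for every $\pi$ on $[0,1]^n$, with $H$ replaced by $\frac12\log(t_0/t)$.*

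The proof is in Appendix B. The method $\mathcal B$ considers every possible clean version of its first $N$ measurements and runs $\mathcal A$ on each. It then combines the resulting estimators by Proposition 1. Identifying the correct version costs at most $NnH$ in expected relative entropy, and the proposition divides this by $n$.

The second part of the theorem needs no quantization. It covers ground truth obtained by averaging frames. If each reference uses $J$ times as many frames as a training measurement, the bound grows only as $\log J$.

**Learning curves.** Suppose that, for every $N$, some supervised method is within $cN^{-\alpha}$ of the optimal risk on a class of distributions. Given $N'$ measurements, apply Theorem 1 with $N=\lceil (N')^{1/(1+\alpha)}/2\rceil$ and $T=N'-N$. On the same class, the self-supervised excess risk is at most

$$
(2^\alpha c+2\Gamma H)\,(N')^{-\alpha/(1+\alpha)}.
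$$

Thus every supervised scaling law gives a self-supervised one, with no additional dependence on $n$.

**The worst-case gap.** To state that Theorem 1 is sharp, define for integers $K\ge1$

$$
\Delta_{n,N}(K)=\sup_{\mathcal A}\ \inf_{\mathcal B}\ \sup_\pi\ \big(R_\pi(\mathcal B)-R_\pi(\mathcal A)\big).
$$

Here $\mathcal A$ uses $N$ clean images, $\mathcal B$ uses $KN$ measurements, and $\pi$ ranges over distributions on $\mathcal X^n$.

**Theorem 2.** *Consider denoising or compressive sensing, where the test quality has a bounded, piecewise continuous density on $(0,t]$. For every $N\ge1$,*

$$
\lim_{K\to\infty}\ \liminf_{n\to\infty}\ K\Delta_{n,N}(K)=\lim_{K\to\infty}\ \sup_n\ K\Delta_{n,N}(K)=\Gamma H.
$$

The proof is in Appendix C. Each image in the construction carries about $nH$ nats of a key, which is readable from the clean image and hidden in its measurement. A small part of each image is easier to reconstruct with the key. The construction spreads this advantage over about $KN$ images and places it at the qualities where $\kappa\rho$ is largest.

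For example, suppose the training scans have sampling rate $\mu$ and the test rate is uniform on $[p,\mu]$. The worst-case gap is then

$$
(1+o(1))\,\frac{(1-\mu)\log|\mathcal X|}{2qK},\qquad q=\frac{\mu-p}{1-p}.
$$

The same $q$ is the sampling rate of the targets in the splitting scheme of [KAH23]. Here the factor $1/q$ appears in a lower bound for all self-supervised methods.

## 4 Finite sample theory for denoising at a fixed noise level

We now let $\rho$ be a point mass at $s_0=\sigma^{-2}\le t$, and define $R_\pi$ and $\Delta_{n,N}$ as before.

**Theorem 3.** *Consider denoising at this fixed noise level.*

*(a) Let $\mathcal A$ use $N$ clean images, and suppose that every denoiser it can return is $L$-Lipschitz in the Euclidean norm, where $L=\infty$ is allowed. For every $\eta\in(0,1/2]$ and $T\ge0$, there is a method $\mathcal B$ using $N+T$ measurements such that, for every $\pi$ on $\mathcal X^n$,*

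$$
R_\pi(\mathcal B)\le R_\pi(\mathcal A)+\eta\min\Big\{\frac{\sqrt n}{2},\,2L\sigma\Big\}+\frac{2\sigma^2H}{\eta}\,\frac{N}{T+1}.
$$

*(b) There are $c,\varepsilon_0>0$, depending only on $\mathcal X$, $s_0$, and $t$, such that for every $N$ and all sufficiently large $n$, we have $\Delta_{n,N}(K)\ge\varepsilon_0$ whenever $K\le c\sqrt n$.*

The proof is in Appendix D. Taking $\eta=\varepsilon/\sqrt n$ in (a) shows that $K\ge1+4\sigma^2H\sqrt n/\varepsilon^2$ suffices for a gap of $\varepsilon\le1/2$. For each fixed $\varepsilon<\varepsilon_0$, the smallest sufficient $K$ is therefore $\Theta(\sqrt n)$.

Part (b) holds for every finite $t$, so no fixed number of frames per training image removes the factor $\sqrt n$. By part (a), a bounded Lipschitz constant does remove it.

## 5 Conclusion

For quantized images and variable test quality, we found the leading term of the worst-case gap between supervised and self-supervised reconstruction. It is determined by the information that a training measurement hides about one pixel and by how concentrated the test quality is. The size of the image and of the model play no role.

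The results have several limits. Our method may run the supervised method exponentially many times, and its output is not a single network of the original architecture. It needs the measurement model, which noise2noise training does not. The distributions in our lower bounds are built from codes, so the cost on natural images may be much smaller than the worst case.

## Appendix A: Proof of Proposition 1 in Section 2

Reveal $T+1$ independent images one after another, each from quality $0$ to $t$. Let $L_a$ be the loss accumulated so far by $f_a$, and set

$$
Z=\int e^{-L_a}w(da),\qquad \omega(da)=Z^{-1}e^{-L_a}w(da).
$$

Let $\hat f_i(s)$ be the prediction of step 3 in Section 2.3 when image $i$ has reached quality $s$. Let $\hat L$ be the total loss of these predictions, computed as in (2) or (3).

The test image and its simulated path have the same law as image $i$ and its path up to $s$. Both are independent of the first $i-1$ paths. Hence

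$$
\mathbb E R_\pi(\hat f)=\frac1{n(T+1)}\sum_{i=1}^{T+1}\int_0^t\rho(s)\,\mathbb E\|\hat f_i(s)-x_i\|^2\,ds.
$$

We show below that, at the end of the process,

$$
\hat L\le-\log Z \tag{6}
$$

and

$$
\mathbb E[\hat L-L_a]=\frac{n(T+1)}{\Gamma}\big(\mathbb ER_\pi(\hat f)-R_\pi(f_a)\big). \tag{7}
$$

Jensen's inequality gives $-\log Z\le\int L_a\,d\nu+\mathrm{KL}(\nu\|w)$. Combining this with (6), taking expectations, and using (7) proves the proposition.

### A.1 Denoising, proof of equations (6) and (7)

For every image, the law of the path is equivalent to Wiener measure. The Itô integrals are therefore functions of the observed path that do not depend on $\pi$.

Itô's formula gives

$$
d(e^{-L_a})=e^{-L_a}\Big(\lambda\langle f_a,dY\rangle-\tfrac12\lambda(1-\lambda)\|f_a\|^2ds\Big).
$$

We integrate this against $w$. For infinite families, the exchange of integrals is justified by the stochastic Fubini theorem [Pro05, Chapter IV]. It applies because the integrands are jointly measurable and, since the $f_a$ are bounded, have second moments bounded uniformly in $a$ and $s$. A second application of Itô's formula yields

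$$
d\log Z=\lambda\langle\hat f_i,dY\rangle-\tfrac12\lambda(1-\lambda)\Big(\int\|f_a\|^2d\omega\Big)ds-\tfrac12\lambda^2\|\hat f_i\|^2ds.
$$

We have $\int\|f_a\|^2d\omega\ge\|\hat f_i\|^2$ and $\lambda\le1$, so $d\log Z\le-d\hat L$. Since $Z$ starts at 1, this proves (6).

For any bounded predictable process $g$, substituting $dY=x\,ds+dW$ gives

$$
\mathbb E\int_0^t\lambda\big(\tfrac12\|g\|^2ds-\langle g,dY\rangle\big)=\int_0^t\frac\lambda2\,\big(\mathbb E\|g-x\|^2-\mathbb E\|x\|^2\big)\,ds.
$$

Since $\lambda/2=\rho/\Gamma$, this proves (7). The argument did not use that $\mathcal X$ is finite.

### A.2 Compressive sensing, proof of equations (6) and (7)

We first show that the minimum of (4) is at most zero. This is the mixability of the squared loss in the sense of [Vov90]. Write $v_a=f_{a,j}(s,y_s)$ and

$$
\Phi(z)=-\tfrac12\log\int e^{-2\|v_a-z\|^2}\omega(da).
$$

Let $z$ have any distribution $P$ on $\mathcal X$. Given $z$, draw $a$ from $\omega_z(da)\propto e^{-2\|v_a-z\|^2}\omega(da)$. Then

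$$
\mathbb E\Phi(z)=\mathbb E\|v_a-z\|^2+\tfrac12\mathbb E\,\mathrm{KL}(\omega_z\|\omega)\ge\mathbb E\|z-\mathbb E[z|a]\|^2+\tfrac12I(a;z).
$$

Since $\mathcal X$ has diameter 1, the means of two distributions on $\mathcal X$ differ by at most their total variation distance. Pinsker's inequality therefore gives $\mathbb E\|\mathbb E[z|a]-\mathbb Ez\|^2\le\frac12I(a;z)$. Consequently,

$$
\mathbb E\Phi(z)\ge\mathbb E\|z-\mathbb Ez\|^2=\min_v\mathbb E\|v-z\|^2.
$$

The function $\mathbb E_P[\|v-z\|^2-\Phi(z)]$ is continuous, convex in $v$, and linear in $P$, and both domains are compact and convex. By the minimax theorem, the minimizer $v$ of (4) satisfies $\|v-z\|^2\le\Phi(z)$ for all $z$. This minimizer is unique and depends continuously on $\Phi$, so it is measurable.

When coordinate $j$ is revealed, $Z$ is multiplied by

$$
\int e^{-2\lambda\|v_a-x_j\|^2}d\omega\le\Big(\int e^{-2\|v_a-x_j\|^2}d\omega\Big)^{\lambda}\le e^{-2\lambda\|v-x_j\|^2}.
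$$

Multiplying over all revealed coordinates proves (6).

For (7), consider either $f_a$ or $\hat f_i$ on one image. Let $G_j(s)$ be its squared error on coordinate $j$ at quality $s$ when that coordinate is withheld. This quantity is independent of $\tau_j$. The expected loss is thus $\sum_j\int_0^t2\lambda(s)\,\mathbb EG_j(s)\,ds$. The expected squared error at quality $s$ is $(1-s)\sum_j\mathbb EG_j(s)$. Since $2\lambda=(1-s)\rho/\Gamma$, equation (7) follows. ∎

## Appendix B: Proof of Theorem 1 in Section 3

Let $P^*$ attain the maximum defining $H$, and let $P^*(z\mid Y)$ be its posterior. We first show that

$$
\mathbb E[-\log P^*(z\mid Y)\mid X=z]\le H\qquad\text{for every }z\in\mathcal X. \tag{8}
$$

For compressive sensing, $P^*$ is uniform and (8) is an equality.

For denoising, let $P_\epsilon=(1-\epsilon)P^*+\epsilon\delta_z$. The conditional entropy under $P_\epsilon$ is at most $H$. It is the expected log loss of the posterior $P_\epsilon(\cdot\mid Y)$, and we split this expectation over the two components of $P_\epsilon$. Under $P^*$, every predictor has expected log loss at least $H$. Hence

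$$
H\ge(1-\epsilon)H+\epsilon\,\mathbb E[-\log P_\epsilon(z\mid Y)\mid X=z].
$$

The last expectation is thus at most $H$, and Fatou's lemma gives (8) as $\epsilon\to0$.

The method $\mathcal B$ draws and fixes the internal randomness of $\mathcal A$ and of its output. For $a\in(\mathcal X^n)^N$, let $f_a$ be the estimator that $\mathcal A$ returns on the training set $a$. From its first $N$ measurements $y_1,\dots,y_N$, the method forms

$$
w(a)=\prod_{i=1}^N\prod_{j=1}^nP^*(a_{ij}\mid y_{ij}).
$$

It then applies Proposition 1 with the remaining $T$ measurements.

Let $S$ be the clean images behind the first $N$ measurements. Condition on $S$, on these measurements, and on the randomness of $\mathcal A$. The remaining data are independent of all three. Proposition 1 with $\nu=\delta_S$ bounds the conditional risk by

$$
R_\pi(f_S)+\frac{\Gamma\log(1/w(S))}{n(T+1)}.
$$

The first term has expectation $R_\pi(\mathcal A)$. By (8), $\mathbb E\log(1/w(S))\le NnH$. This proves (5).

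**Reference measurements.** Let $x$ and $y$ collect the first $N$ images and their measurements. Realize $y$ as $S+\zeta$, where $S$ is a measurement of $x$ of quality $t_0$ and $\zeta$ is independent Gaussian noise of variance $1/t-1/t_0$. Index the estimators by $a\in\mathbb R^{Nn}$, and take

$$
w=\mathcal N\big(y,(1/t-1/t_0)I\big).
$$

Condition on $(x,y)$, and let $\nu$ be the conditional law of $S$. Then $\mathbb E\int R_\pi(f_a)\,d\nu=R_\pi(\mathcal A)$. The density of $\nu$ at $S$ is $p(S|x)p(y|S)/p(y|x)$, and that of $w$ is $p(y|S)$. Therefore

$$
\mathbb E\,\mathrm{KL}(\nu\|w)=\mathbb E\log\frac{p(S|x)}{p(y|x)}=\frac{Nn}{2}\log\frac{t_0}{t}.
$$

Proposition 1 gives the claim. ∎

## Appendix C: Proof of Theorem 2 in Section 3

Theorem 1 with $T=(K-1)N$ gives $\Delta_{n,N}(K)\le\Gamma H/(K-1)$ for $K\ge2$. The lower bound uses two lemmas, which we prove after deducing the theorem.

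Let $(\psi_c)$ be distributions on $\mathcal X^m$, indexed by $c\in\mathbb F_{2^b}$. Draw $c$ uniformly, draw $v\sim\psi_c$, and let $y_s$ be a measurement of $v$. The benefit of knowing $c$ is

$$
e(s)=\mathbb E\|v-\mathbb E[v|y_s]\|^2-\mathbb E\|v-\mathbb E[v|y_s,c]\|^2.
$$

The first lemma turns this benefit into a gap between supervised and self-supervised learning. Set $n_0=\lceil\log_2n\rceil\lceil\sqrt n\rceil$ and $\ell=n-n_0-m$.

**Lemma 1.** *Fix $N$, $\delta\in(0,H)$, and $s_1\in(0,t]$. Let $K$, $m$, $b$, and $(\psi_c)$ depend on $n$, with $K=o(n)$, $\liminf\ell/n>0$, $2^b\ge n$, and*

$$
(K+1)\,b\log2\le\ell(H-\delta). \tag{9}
$$

*Then, for any distribution $\rho$ on $(0,t]$, with or without a density,*

$$
\Delta_{n,N}(K)\ge\frac1n\int_{[s_1,t]}e(s)\,\rho(ds)-o(1).
$$

The second lemma is a standard random coding estimate.

**Lemma 2.** *Consider a memoryless channel with binary input. Suppose that, for a uniform input bit, its information density has mean $C$ and variance at most $V$. Draw $M$ independent uniform words in $\{0,1\}^m$. Let $I_M$ be the mutual information between a uniform index and the channel output of its word, averaged over the words. Then*

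$$
\min\{\log M,mC\}-\log2-\sqrt{mV}\le I_M\le\min\{\log M,mC\}.
$$

**The distributions $\psi_c$.** Draw $2^{r+b}$ independent uniform words in $\{0,1\}^m$, and split them into $2^b$ lists of $2^r$ words. To sample from $\psi_c$, pick a uniform word from list $c$.

- For denoising, $v$ is this word.
- For compressive sensing, fix $\beta\in(0,1/2]$ and flip each bit independently with probability $(1-\beta)/2$. Obtain $v$ by writing the result with two symbols of $\mathcal X$ at distance 1.

In both cases, a memoryless channel takes the word to $y_s$. Let $C(s)$ be its mutual information for one uniform bit.

For denoising, we use the I-MMSE identity [GSV05]: for every bounded random vector $v$,

$$
\frac{d}{ds}I(v;y_s)=\tfrac12\,\mathbb E\|v-\mathbb E[v|y_s]\|^2. \tag{10}
$$

The right side is continuous and nonincreasing in $s$. In particular, $C'(s)>0$. The information density of one bit has the law of $\log2-\log(1+e^{-s/2+\sqrt s\,\xi})$, with $\xi$ standard normal. This is $\sqrt s$-Lipschitz in $\xi$, so we may take $V=s$.

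For compressive sensing, $C(s)=s\varphi(\beta)$, where

$$
\varphi(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big].
$$

The information density takes the values $0$ and $\log(1\pm\beta)$, so we may take $V=1$.

**From information to squared error.** For fixed lists, let $J(s)=I(c;y_s)$. We claim that

$$
e(s)\ge(1-\beta^2)\,\kappa(s)J'(s)\ge0. \tag{11}
$$

For denoising, $J(s)=I(v;y_s)-I(v;y_s\mid c)$, so (10) gives $e(s)=2J'(s)$. Thus (11) holds for any $\beta\in(0,1/2]$.

For compressive sensing, $J(s)=\sum_{A\subset[m]}s^{|A|}(1-s)^{m-|A|}I(c;v_A)$. Differentiation and the chain rule give

$$
J'(s)=\sum_jI(c;v_j\mid y_{s,-j}),
$$

where $y_{s,-j}$ omits coordinate $j$. Represent $v_j$ by a sign $z_j\in\{-1,1\}$, and set $\bar z_j=\mathbb E[z_j|y_{s,-j}]$ and $\tilde z_j=\mathbb E[z_j|y_{s,-j},c]$. Both lie in $[-\beta,\beta]$, because the flip at $j$ is independent of the word and of the conditioning variables. On this interval, $\varphi''\le1/(1-\beta^2)$. Since $\mathbb E[\tilde z_j|y_{s,-j}]=\bar z_j$, Taylor's theorem gives

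$$
I(c;v_j\mid y_{s,-j})=\mathbb E[\varphi(\tilde z_j)-\varphi(\bar z_j)]\le\frac{\mathbb E(\tilde z_j-\bar z_j)^2}{2(1-\beta^2)}.
$$

We also have $e(s)=\frac{1-s}{4}\sum_j\mathbb E(\tilde z_j-\bar z_j)^2$. This proves (11).

**Choice of parameters.** Fix $\Gamma_0\in(0,\Gamma)$. By piecewise continuity, $\kappa\rho\ge\Gamma_0$ on some interval $[s_1,s_2]\subset(0,t]$ with $s_1<s_2$. Let $g=C(s_2)-C(s_1)>0$. Fix $K$ and $\delta\in(0,H/2)$, set $H'=H-2\delta$, and define $\gamma\in(0,1)$ by

$$
(K+1)\gamma g=(1-\gamma)H'.
$$

Take

$$
m=\lfloor\gamma n\rfloor,\qquad r=\Big\lceil\frac{mC(s_1)}{\log2}\Big\rceil,\qquad b=\Big\lfloor\frac{mg}{\log2}\Big\rfloor-1.
$$

The assumptions of Lemma 1 hold for large $n$. Moreover, $mC(s_1)\le r\log2$ and $(r+b)\log2\le mC(s_2)$.

By the chain rule, the average of $J(s)$ over the lists is $I_{2^{r+b}}(s)-I_{2^r}(s)$. Lemma 2 shows that this is $O(\sqrt m)$ at $s_1$ and at least $b\log2-O(\sqrt m)$ at $s_2$. We can therefore fix lists with

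$$
J(s_2)-J(s_1)\ge mg-O(\sqrt m).
$$

Lemma 1 and (11) now give

$$
\liminf_{n\to\infty}\Delta_{n,N}(K)\ge(1-\beta^2)\Gamma_0\,\gamma g=\frac{(1-\beta^2)\,\Gamma_0H'}{K+1+H'/g}.
$$

Multiply by $K$ and let $K\to\infty$. Then let $\beta,\delta\to0$ and $\Gamma_0\to\Gamma$. Together with the upper bound, this proves the theorem. ∎

### C.1 Proof of Lemma 1

**Hiding a message.** Let $\mathcal U=\mathbb F_{2^{(K+1)b}}$. We first construct a map $h:\mathcal X^\ell\to\mathcal U$, distributions $P_u$ on $\mathcal X^\ell$, and a distribution $Q$ such that

$$
\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\big[P_u(h\ne u)+\mathrm{TV}(Q_u,Q)\big]=O(1/\ell). \tag{12}
$$

Here $Q_u$ is the law of a quality-$t$ measurement of a draw from $P_u$.

Let $X\sim(P^*)^{\otimes\ell}$, let $Y$ be its measurement of quality $t$, and let $Q$ be the law of $Y$. Call $(x,y)$ typical if $P(x|y)\le e^{-\ell(H-\delta/2)}$. The variable $-\log P(X|Y)$ is a sum of $\ell$ independent, identically distributed terms with mean $H$ and finite variance. By Chebyshev's inequality, $(X,Y)$ is atypical with probability $O(1/\ell)$.

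Choose the values of $h$ independently and uniformly. The total variation distance between the law of $(h(X),Y)$ and $\mathrm{Unif}(\mathcal U)\otimes Q$ is

$$
\epsilon_h=\tfrac12\,\mathbb E_Y\sum_u\Big|\sum_xP(x|Y)\big(\mathbf 1\{h(x)=u\}-1/|\mathcal U|\big)\Big|.
$$

Atypical pairs contribute at most their probability. For each $u$ and $Y$, the sum over typical $x$ has mean zero over $h$ and variance at most $e^{-\ell(H-\delta/2)}/|\mathcal U|$. By (9), typical pairs therefore contribute at most $\frac12e^{-\ell\delta/4}$ on average over $h$. Fix an $h$ with $\epsilon_h=O(1/\ell)$.

Let $P_u$ be the law of $X$ given $h(X)=u$, chosen arbitrarily if this event has probability zero. The law of $h(X)$ is within $\epsilon_h$ of uniform, so such values form at most a fraction $\epsilon_h$ of $\mathcal U$. Replacing the law of $h(X)$ by the uniform law and using the triangle inequality shows that the average of $\mathrm{TV}(Q_u,Q)$ is at most $2\epsilon_h$. This proves (12).

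**The image distributions.** Let the key $\theta$ be a uniform string of $N(K+1)b$ bits. It defines two polynomials:

- $U_\theta$ has degree less than $N$ over $\mathcal U$. Its coefficients are the entire key.
- $G_\theta$ has degree at most $KN$ over $\mathbb F_{2^b}$. Its coefficients are the first $(KN+1)b$ bits of the key.

Identify $\{0,\dots,n-1\}$ with distinct elements of each field. To draw an image from $\pi_\theta$, choose $j$ uniformly from this set. Then concatenate three parts, drawn independently given $j$:

1. A *header* of length $n_0$ repeats each binary digit of $j$ exactly $\lceil\sqrt n\rceil$ times, using two symbols at distance 1.
2. A *carrier* of length $\ell$ is drawn from $P_u$, with $u=U_\theta(j)$.
3. A *body* of length $m$ is drawn from $\psi_c$, with $c=G_\theta(j)$.

For each $j$, the values $u$ and $c$ are each uniform over the choice of $\theta$. Let $f_\theta^*$ be the posterior mean under $\pi_\theta$.

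**The supervised method.** The method $\mathcal A$ reads the $N$ headers and applies $h$ to the $N$ carriers. It interpolates a polynomial of degree less than $N$, reads off a key $\hat\theta$, and returns $f^*_{\hat\theta}$. If the headers are not distinct and valid, it uses an arbitrary key.

By (12), $\hat\theta\ne\theta$ with probability at most $N^2/n+O(N/\ell)$. Since risks lie in $[0,1]$,

$$
\mathbb E_\theta\big[R_{\pi_\theta}(\mathcal A)-R_{\pi_\theta}(f^*_\theta)\big]=o(1). \tag{13}
$$

**Any self-supervised method.** Let $\mathcal B$ use $KN$ measurements. At each quality and on each coordinate, its expected error is at least that of $f_\theta^*$. It therefore suffices to compare their errors on the body, for $s\in[s_1,t]$.

The test header can be decoded with error probability at most $\lceil\log_2n\rceil e^{-s_1\sqrt n/8}$. For denoising, threshold the average of each block. For compressive sensing, read any revealed symbol in each block. Given $\theta$, the header determines $c$. So the body error of $f^*_\theta$, averaged over $\theta$, is at most

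$$
\mathbb E\|v-\mathbb E[v|y_s,c]\|^2+o(m).
$$

To bound the error of $\mathcal B$ from below, give it all header indices and the values $c_1,\dots,c_{KN}$ of the training images. Also give it the test carrier at quality $t$, from which it can simulate quality $s$.

Now replace all $KN+1$ measured carriers by independent draws from $Q$. Given $\theta$ and the indices, the original measured carriers are independent of each other and of the remaining data. By (12), the replacement changes the joint law of the data and the test body by at most $O(KN/\ell)=o(1)$ in total variation. It therefore changes the expected body error by $o(m)$.

With probability at least $1-KN/n$, the test index differs from all training indices. The values of a uniform polynomial of degree at most $KN$ at up to $KN+1$ distinct points are independent and uniform. On this event, the test value $c$ is thus uniform and independent of $c_1,\dots,c_{KN}$. After the replacement, the test body and its measurement are then independent of everything else given to $\mathcal B$. Its body error is therefore at least

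$$
\mathbb E\|v-\mathbb E[v|y_s]\|^2-o(m).
$$

The two body errors differ by at least $e(s)-o(m)$, uniformly in $s\in[s_1,t]$ and in $\mathcal B$. Integrating against $\rho$, dividing by $n$, and subtracting (13) gives

$$
\mathbb E_\theta\big[R_{\pi_\theta}(\mathcal B)-R_{\pi_\theta}(\mathcal A)\big]\ge\frac1n\int_{[s_1,t]}e(s)\,\rho(ds)-o(1).
$$

The supremum over $\pi$ is at least this average. ∎

### C.2 Proof of Lemma 2

The index has entropy $\log M$, so $I_M\le\log M$. The output depends on the index and the codebook only through the transmitted word, which is uniform on $\{0,1\}^m$. Hence $I_M\le mC$.

For the lower bound, let $X_1,\dots,X_M$ be the words and let $Y$ be the output for $X_1$. Write $\iota=\log(P(Y|X_1)/P(Y))$, where $P(Y)$ is the output density under a uniform input. By symmetry, and by Jensen's inequality over $X_2,\dots,X_M$,

$$
I_M=\log M-\mathbb E\log\Big(1+\sum_{k\ge2}\frac{P(Y|X_k)}{P(Y|X_1)}\Big)\ge\log M-\mathbb E\log(1+Me^{-\iota}).
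$$

The variable $\iota$ has mean $mC$ and variance at most $mV$. Since $\log(1+e^z)\le\log2+z_+$, the last expectation is at most $\log2+(\log M-mC)_++\sqrt{mV}$. ∎

## Appendix D: Proof of Theorem 3 in Section 4

### D.1 Proof of part (a)

Let $f$ be a denoiser returned by $\mathcal A$. For $s\in[(1-\eta)s_0,s_0]$, write $R^{(s)}(f)=\frac1n\mathbb E\|f(y_s)-x\|^2$. We bound $R^{(s)}(f)-R^{(s_0)}(f)$ in two ways.

Given $x$, the relative entropy of the law of $y_{s_0}$ with respect to that of $y_s$ is

$$
\frac n2\Big(\frac{s}{s_0}-1-\log\frac{s}{s_0}\Big)\le\frac{n\eta^2}{2}.
$$

The normalized loss lies in $[0,1]$, so Pinsker's inequality bounds the difference by $\eta\sqrt n/2$.

If $f$ is $L$-Lipschitz, generate both measurements from the same $\xi$. We have $s^{-1/2}-\sigma\le\eta\sigma$, and both reconstruction errors have norm at most $\sqrt n$. The difference is therefore at most

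$$
\frac1n\cdot2\sqrt n\cdot L\eta\sigma\,\mathbb E\|\xi\|\le2L\sigma\eta.
$$

Now apply Theorem 1 with the uniform density on $[(1-\eta)s_0,s_0]$, using each denoiser unchanged at all these qualities. For this density, $\Gamma=2\sigma^2/\eta$. Given a test measurement of quality $s_0$, the method $\mathcal B$ draws $s$ from this density, adds noise to reach quality $s$, and applies the estimator of Theorem 1. Adding the bounds proves (a).

### D.2 Proof of part (b)

We use the random lists of Appendix C with $m=\lfloor n/2\rfloor$. Set

$$
c_0=\log2+\sqrt{s_0+1},\qquad \zeta=\frac{4c_0}{C'(s_0)\sqrt m}.
$$

Take $n$ large enough that $\zeta<\min\{s_0,1\}$. Choose

$$
r=\Big\lfloor\frac{mC(s_0-\zeta)}{\log2}\Big\rfloor,\qquad r+b=\Big\lceil\frac{mC(s_0+\zeta)}{\log2}\Big\rceil.
$$

Then $b=\Theta(\sqrt n)$. For $s\le s_0+1$, the error term in Lemma 2 is at most $c_0\sqrt m$.

Let $E_M(s)$ be the minimum mean squared error for a code with $M$ words, averaged over the code. By (10), $E_M=2I_M'$, and this function is nonincreasing. Lemma 2 gives

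$$
E_{2^r}(s_0)\le\frac2\zeta\big(I_{2^r}(s_0)-I_{2^r}(s_0-\zeta)\big)\le\frac{2c_0\sqrt m}{\zeta}=\frac{mC'(s_0)}2.
$$

It also gives

$$
\begin{aligned}
E_{2^{r+b}}(s_0)&\ge\frac2\zeta\big(I_{2^{r+b}}(s_0+\zeta)-I_{2^{r+b}}(s_0)\big)\\
&\ge\frac2\zeta\big(mC(s_0+\zeta)-mC(s_0)-c_0\sqrt m\big)=m\Big(\tfrac32C'(s_0)-o(1)\Big).
\end{aligned}
$$

The average of $e(s_0)$ over the lists is $E_{2^{r+b}}(s_0)-E_{2^r}(s_0)$. Some choice of lists therefore has $e(s_0)\ge m(C'(s_0)-o(1))$.

Since $b=\Theta(\sqrt n)$ and $\ell\sim n/2$, condition (9) holds with $\delta=H/2$ and $K=\lfloor c\sqrt n\rfloor$, for a small enough constant $c>0$ that depends only on $\mathcal X$, $s_0$, and $t$. Lemma 1, with $s_1=s_0$ and $\rho$ the point mass at $s_0$, gives

$$
\Delta_{n,N}(K)\ge\tfrac12C'(s_0)-o(1).
$$

The gap is nonincreasing in $K$, because a method can discard measurements. This proves (b) with $\varepsilon_0=C'(s_0)/4$. ∎
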